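\documentclass[11pt]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true]{hyperref}

\newtheorem{lemma}{Lemma}[section]
\newtheorem{prop}[lemma]{Proposition}
\newtheorem{theorem}[lemma]{Theorem}
\newtheorem{rem}[lemma]{Remark}
\newtheorem{exam}[lemma]{Example}
\newtheorem{defi}[lemma]{Definition}

\newcommand{\ez}{\mathbb{E}}
\newcommand{\cz}{\mathbb{C}}
\newcommand{\rz}{\mathbb{R}}
\newcommand{\ten}{\otimes}
\newcommand{\eps}{\varepsilon}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\NN}{\mathcal{N}}
\DeclareMathOperator{\absc}{absconv}
\DeclareMathOperator{\tr}{tr}

\begin{document}

\title[Generalized sparsity of low-rank tensors]{Generalized sparsity of low-rank tensors: A unified bound for complex Banach spaces}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Sparsity models given by convex bodies can be tensorized in many ways, and the sparsity level of a tensor of order $d$ may change exponentially in $d$ with this choice. We show that the choice matters much less for tensors of low rank. If every flattening of $x\in X_1\ten\cdots\ten X_d$ has rank at most $r$, then $\|x\|_\pi\le\exp(C\ln^2r\,\ln^2d)\|x\|_\eps$ for arbitrary complex Banach spaces $X_1,\dots,X_d$. The classical estimate is $r^{d-1}$. The constant cannot be made polynomial, and the statement is false over the real field. We deduce the restricted isometry property and convex recovery for low-rank tensors under group structured measurements, without an exponential penalty in the order. Tensor completion is a special case.
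\end{abstract}

\section{Introduction}

Most proofs of the {\em restricted isometry property} (RIP) for structured measurements begin by placing the signals of interest in a convex body. A unit vector with $s$ nonzero entries has $\ell_1$ norm at most $\sqrt s$, and a normalized matrix of rank $r$ has trace norm at most $\sqrt r$. From that point on the argument of Rudelson and Vershynin \cite{RV} uses only the convex body. Junge and Lee \cite{JL} made this the definition of sparsity and proved the RIP for a wide range of Banach spaces and group actions.

Their motivating application is to low-rank tensors of high order. In this application the first step is missing. The number of measurements in \cite[Section~6]{JL} is polynomial in the order and linear in a sparsity level $s$, which is defined through the projective tensor norm. The standard estimate of $s$ in terms of the rank, however, is exponential in the order. In this paper we ask how large the sparsity level of a low-rank tensor really is, when each factor carries an arbitrary sparsity model.

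\subsection{Tensor products of sparsity models}
\label{sec:models}

Let $H$ be a Hilbert space and let $K\subset H$ be the unit ball of a norm $\|\cdot\|_X$. Following \cite{JL}, a vector $x$ is called $(K,s)$-sparse if $\|x\|_X\le\sqrt s\|x\|_H$.

Suppose that we have $d$ such models, with normed spaces $X_i$ and unit balls $K_i\subset H_i$. Every reasonable norm on $X_1\ten\cdots\ten X_d$ lies between the injective norm
\[
\|x\|_\eps=\sup\{|\langle x,\xi_1\ten\cdots\ten\xi_d\rangle| \;:\; \|\xi_i\|_{X_i^*}\le1\}
\]
and the projective norm $\|\cdot\|_\pi$, whose unit ball is
\begin{equation}\label{K}
K=\absc\{a_1\ten\cdots\ten a_d \;:\; a_i\in K_i\}.
\end{equation}
The injective norm is the weakest assumption to place on a signal. For $X_i=\ell_\infty^n$, for instance, it is the largest modulus of an entry. The projective norm is the one that gives the RIP with few measurements, because $K$ is close to a polytope with few vertices. We therefore want to bound $\|x\|_\pi/\|x\|_\eps$.

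\subsection{Low-rank tensors}

For $I\subset[d]=\{1,\dots,d\}$ let $X_I=\bigotimes_{i\in I}X_i$. A tensor $x$ can be regarded as an element of $X_I\ten X_{I^c}$, that is, as a matrix. This matrix is the flattening of $x$ along $I$.

\begin{defi}
The cut rank of a tensor is the largest rank of its flattenings.
\end{defi}

A sum of $r$ elementary tensors has cut rank at most $r$, and so does a limit of such sums. Our results therefore apply to tensor rank and to border rank.

If $x$ has cut rank at most $r$, an expansion in Auerbach bases of $d-1$ factors gives
\begin{equation}\label{classical}
\|x\|_\pi\le r^{d-1}\|x\|_\eps .
\end{equation}
This uses only the flattenings with $|I|=1$. Under that weaker assumption exponential growth cannot be avoided, already for Hilbert spaces \cite{LNSU,KT}. The exponential rate for general normed spaces was studied by Aubrun and M\"uller-Hermes \cite{AM}.

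Less is known about the effect of the tensor rank. For real $\ell_\infty$ factors, Ghadermarzy, Plan and Yilmaz \cite{GPY} base their analysis of convex tensor completion on the bound $(r\sqrt r)^{d-1}$. For real Euclidean factors and rank two, Eisenmann and Uschmajew \cite{EU} found the sharp ratio between the injective and the Hilbertian norm. Hartz, Richter and Shalit \cite{HRS} proved a related inequality for polynomials in commuting $r\times r$ matrices. It concerns the Euclidean ball, and its constant is independent of the degree but at least exponential in $r$. Quasi-polynomial bounds do occur in algebraic complexity, in the size of hitting sets for multilinear polynomials with small flattening ranks \cite{FSS}. Those results concern nonvanishing and do not compare norms.

\subsection{Main results}

Let $\Gamma(r,d)$ be the smallest constant such that $\|x\|_\pi\le\Gamma(r,d)\|x\|_\eps$ for all complex Banach spaces $X_1,\dots,X_d$ and all $x\in X_1\ten\cdots\ten X_d$ of cut rank at most $r$. The first theorem shows that this constant is quasi-polynomial.

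\begin{theorem}[Tensor norms]\label{main}
There is a numerical constant $C$ such that for all $r,d\ge2$
\[
\Gamma(r,d)\le\exp(C\ln^2r\,\ln^2d).
\]
\end{theorem}

No assumption is made on the dimension, type or symmetries of the spaces. Up to the factor $\Gamma(r,d)^2$, all tensor norms thus assign the same sparsity level to a low-rank tensor. The bound improves on \eqref{classical} once $d/\ln^2d$ exceeds a constant multiple of $\ln r$.

Three special cases illustrate the statement. Let $x$ be a complex array of cut rank at most $r$, and write $\Gamma=\Gamma(r,d)$.
\begin{enumerate}
\item[i)] ($X_i=\ell_\infty^n$) If the entries of $x$ are bounded by one, then $x$ is a combination of rank-one arrays with unimodular entries, and the moduli of the coefficients sum to at most $\Gamma$.
\item[ii)] ($X_i=\ell_1^n$) The sum of the moduli of the entries is at most $\Gamma$ times the supremum of the associated multilinear form on the torus.
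\item[iii)] ($X_i=\ell_2^n$) The array is $(K,\Gamma^2)$-sparse in the complex version of the model in \cite[Section~6]{JL}.
\end{enumerate}

The second theorem concerns group structured measurements. Let $\dim H_i=n$, $H=H_1\ten\cdots\ten H_d$ and $N=n^d$. Assume that each $K_i$ has enough symmetries. This means that $K_i$ is invariant under a projective unitary representation $\sigma_i$ of a compact group $G_i$, and that the Haar average of $\sigma_i(g)^*T\sigma_i(g)$ equals $n^{-1}\tr(T)\Id$ for every operator $T$. Let $\sigma=\sigma_1\ten\cdots\ten\sigma_d$, and let $g_1,\dots,g_m$ be independent and Haar distributed in $G_1\times\cdots\times G_d$. For an instrument $\eta\in H$ with $\|\eta\|_H^2=N$, define the measurements and the incoherence by
\[
v_j(x)=\eta^*\sigma(g_j)x,\qquad \mu=\sup_{a_i\in K_i}|\eta^*(a_1\ten\cdots\ten a_d)| .
\]

\begin{theorem}[Group structured measurements]\label{rip}
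Let $r,d\ge2$, $s>0$ and $0<\delta,\zeta<1$. Suppose that
\[
m\ge C\delta^{-2}s\mu^2\,\Gamma(r,d)^2\max\big(nd\ln d\,(1+\ln m)^3,\ \ln(\zeta^{-1})\big).
\]
Then, with probability at least $1-\zeta$, the following hold for all $x$ of cut rank at most $r$.
\begin{enumerate}
\item[i)] If $\|x\|_\eps\le\sqrt s\|x\|_H$, then
$\big|\frac1m\sum_{j=1}^m|v_j(x)|^2-\|x\|_H^2\big|\le\delta\|x\|_H^2$.
\item[ii)] If $\hat x$ minimizes $\|z\|_\pi$ subject to $v_j(z)=v_j(x)$ for $j=1,\dots,m$, then $\|\hat x-x\|_H\le s^{-1/2}\|x\|_\eps$.
\end{enumerate}
\end{theorem}

Here the signal and the instrument are both tested against elementary tensors only.

Theorem~\ref{main} is a consequence of the more general Theorem~\ref{transfer}, which says that Hilbert spaces are the worst case up to a power of order $\ln^2d$. One cannot prove this by replacing each $X_i$ by a Hilbert space, since the $d$ distortions multiply. Instead we use the Haagerup tensor norm, which places Hilbert spaces {\em between} consecutive factors.

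\subsection{Notation}

Scalars are complex unless stated otherwise, and $\mathfrak i=\sqrt{-1}$. The letter $C$ denotes numerical constants whose value may change. All spaces are finite dimensional. This is no restriction, because passing to subspaces preserves $\|x\|_\eps$ and can only increase $\|x\|_\pi$. An empty tensor product is $\cz$.

The bracket $\langle\cdot,\cdot\rangle$ is the bilinear duality. For a vector $h$ in a Hilbert space, $h^*$ is the functional given by the inner product with $h$. We write $\|\cdot\|_2$ for the Hilbertian tensor norm, and $\|\cdot\|_{S_1}$, $\|\cdot\|_{S_2}$ for the trace and Hilbert--Schmidt norms. An operator defined on some factors acts as the identity on the others.

\subsection{Organization}

Section~\ref{sec:haagerup} reduces the problem to Hilbert spaces. Section~\ref{sec:hilbert} supplies the estimate needed there and completes the proof of Theorem~\ref{main}. Section~\ref{sec:limits} gives examples that limit possible improvements. Section~\ref{sec:rip} contains the proof of Theorem~\ref{rip} and the application to tensor completion.

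\section{Haagerup factorization method}
\label{sec:haagerup}

In this section we compare the constant for arbitrary Banach spaces with a constant that involves only Hilbert spaces. We state the comparison first and then prove it.

\subsection{Reduction to Hilbert spaces}

Let $A(r,d)$ be the smallest constant such that
\[
\|x\|_2\le A(r,d)\|x\|_\eps
\]
for all tensors $x$ over Hilbert spaces that have order at most $d$ and cut rank at most $r$.

\begin{theorem}\label{transfer}
Let $d\ge2$ and $L=\lceil\log_2d\rceil$. Then
\[
A(r,d)^2\le\Gamma(r,d)\le\big(rA(r,d)^2\big)^{L^2}.
\]
\end{theorem}

The upper bound comes from two dyadic recursions. Each step contracts many pairs of factors at once, at a cost that is paid only once for all the pairs.

\subsection{Proof of Theorem~\ref{transfer}}

Write $A=A(r,d)$. The {\em support} of $x$ on a set $I$ of factors is the space
\[
V_I(x)=\{(\Id\ten f)x \;:\; f\in X_{I^c}^*\}\subset X_I .
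\]
Its dimension is the rank of the flattening along $I$.

\begin{lemma}\label{stable}
The cut rank does not increase if we apply a linear map to one factor, merge several factors into one, or insert or delete a one-dimensional factor. In particular, if $x$ has cut rank at most $r$, then so does every element of $V_I(x)$.
\end{lemma}

\begin{proof}
A linear map on one factor multiplies each flattening by a matrix from one side. Merging reduces the list of flattenings, and one-dimensional factors do not affect them. To obtain $(\Id\ten f)x$, merge the factors in $I^c$, apply $f$, and delete the resulting factor $\cz$.
\end{proof}

We use Lemma~\ref{stable} without further mention. We also use that contractions on the factors do not increase $\|\cdot\|_\eps$. The next lemma is the step common to both recursions.

\begin{lemma}\label{split}
Let $Y_1,\dots,Y_k$ be normed spaces such that
\begin{equation}\label{pairing}
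|\langle v,w\rangle|\le B\|v\|_\eps\|w\|_\eps
\end{equation}
for all $v\in Y_1\ten\cdots\ten Y_k$ and $w\in Y_1^*\ten\cdots\ten Y_k^*$ of cut rank at most $r$. Let $\beta_j$ be a bilinear form of norm at most one on $Y_j\times Z_j$, where $Z_j$ is any normed space. If the tensor $y\in Y_1\ten Z_1\ten\cdots\ten Y_k\ten Z_k$ of order $2k$ has cut rank at most $r$, then
\[
|(\beta_1\ten\cdots\ten\beta_k)(y)|\le rB\|y\|_\eps .
\]
\end{lemma}

\begin{proof}
Equip the support of $y$ on the factors $Y_1,\dots,Y_k$ with the injective norm, and let $(v_a)$ be an Auerbach basis of it. This basis has at most $r$ elements, each of norm one. Extend the coordinate functionals to functionals $f_a$ of norm one on $Y_1\ten_\eps\cdots\ten_\eps Y_k$. Then $y=\sum_av_a\ten z_a$ with $z_a=(f_a\ten\Id)y$. For every tensor product $\xi$ of functionals of norm one on the spaces $Z_j$,
\[
|\langle z_a,\xi\rangle|=|f_a((\Id\ten\xi)y)|\le\|(\Id\ten\xi)y\|_\eps\le\|y\|_\eps .
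\]
Hence $\|z_a\|_\eps\le\|y\|_\eps$. Each $\beta_j$ defines a contraction $T_j:Z_j\to Y_j^*$. Put $w_a=(T_1\ten\cdots\ten T_k)z_a$. Both $v_a$ and $w_a$ have cut rank at most $r$, and the quantity to be bounded equals $|\sum_a\langle v_a,w_a\rangle|$. Now apply \eqref{pairing} to each term.
\end{proof}

If the $Y_j$ are Hilbert spaces and $k\le d$, the Cauchy--Schwarz inequality gives \eqref{pairing} with $B=A^2$. We will extend \eqref{pairing} to all normed spaces.

Let $F\in Y_1^*\ten\cdots\ten Y_k^*$. Consider all representations
\begin{equation}\label{chain}
\langle a_1\ten\cdots\ten a_k,F\rangle=u_1(a_1)u_2(a_2)\cdots u_k(a_k),
\end{equation}
where $E_0,\dots,E_k$ are Hilbert spaces with $E_0=E_k=\cz$, and $u_j:Y_j\to B(E_j,E_{j-1})$ are linear maps. Define $\|F\|_h$ as the infimum of $\prod_j\|u_j\|$. Since $Y_j^{**}=Y_j$, this also defines $\|\cdot\|_h$ on $Y_1\ten\cdots\ten Y_k$.

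The following lemma is the key estimate. Note that it assumes nothing about the rank of $F$.

\begin{lemma}\label{matrix}
Let $k=2^l\le d$, and let $v\in Y_1\ten\cdots\ten Y_k$ have cut rank at most $r$. Then for every $F\in Y_1^*\ten\cdots\ten Y_k^*$
\[
|\langle v,F\rangle|\le(rA^2)^l\|v\|_\eps\|F\|_h .
\]
\end{lemma}

\begin{proof}
We use induction on $l$. The case $l=0$ is clear. Let $l\ge1$. By homogeneity it suffices to treat $F$ of the form \eqref{chain} with $\|u_j\|\le1$. For $1\le j\le k/2$ put $\widetilde Y_j=B(E_{2j},E_{2j-2})$ and define
\[
M_j:Y_{2j-1}\ten Y_{2j}\to\widetilde Y_j,\qquad M_j(a\ten b)=u_{2j-1}(a)u_{2j}(b).
\]
The tensor $\tilde v=(M_1\ten\cdots\ten M_{k/2})v$ has order $k/2$ and cut rank at most $r$. Moreover $\langle v,F\rangle=\langle\tilde v,\widetilde F\rangle$, where $\widetilde F$ is composition of operators, so that $\|\widetilde F\|_h\le1$. It remains to show that
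\begin{equation}\label{step}
\|\tilde v\|_\eps\le rA^2\|v\|_\eps .
\end{equation}

The unit ball of $\widetilde Y_j^*$ is the convex hull of the functionals $T\mapsto p_j^*Tq_j$, where $p_j\in E_{2j-2}$ and $q_j\in E_{2j}$ are unit vectors. Fix such vectors for every $j$. The maps
\[
a\mapsto p_j^*u_{2j-1}(a)\in E_{2j-1}^*,\qquad b\mapsto u_{2j}(b)q_j\in E_{2j-1}
\]
are contractions. They send $v$ to a tensor $y$ over Hilbert spaces, with cut rank at most $r$ and $\|y\|_\eps\le\|v\|_\eps$. The value of the chosen product functional on $\tilde v$ is $(\beta_1\ten\cdots\ten\beta_{k/2})(y)$, where $\beta_j$ is the duality between $E_{2j-1}^*$ and $E_{2j-1}$. Lemma~\ref{split} with $B=A^2$ gives \eqref{step}.
\end{proof}

We need one result from operator space theory. It is the representation theorem of Christensen and Sinclair \cite{CS}, in the form due to Paulsen and Smith \cite{PS} (see also \cite[Chapter~5]{Pisier}). It states that a functional of norm at most one on a Haagerup tensor product of $k$ operator spaces has the form \eqref{chain}, with complete contractions $u_j$ and Hilbert spaces $E_j$ of arbitrary dimension.

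\begin{lemma}\label{csps}
For every $w\in Y_1^*\ten\cdots\ten Y_k^*$ there is $F\in Y_1\ten\cdots\ten Y_k$ such that $\|F\|_h\le1$ and $\langle w,F\rangle=\|w\|_h$.
\end{lemma}

\begin{proof}
Give each $Y_j^*$ its minimal operator space structure. The norm of a rectangular matrix with entries in $Y_j^*$ is then its norm as a map from $Y_j$ to scalar matrices. Hence $\|\cdot\|_h$ is the Haagerup tensor norm for these structures. The Hahn--Banach theorem provides a norming functional $F$ for $w$. The representation theorem writes $F$ in the form \eqref{chain} with complete contractions on the spaces $Y_j^*$, and these are in particular contractions. The Hilbert spaces become finite dimensional if we replace $E_{j-1}$ by the span of $u_j(Y_j^*)E_j$, successively for $j=k,\dots,2$.
\end{proof}

\begin{prop}\label{allspaces}
Let $k=2^l\le d$. Then \eqref{pairing} holds for all normed spaces $Y_1,\dots,Y_k$ with $B=(rA^2)^{2l}$.
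\end{prop}

\begin{proof}
Apply Lemma~\ref{matrix} to $w$ and the functional from Lemma~\ref{csps}. This gives $\|w\|_h\le(rA^2)^l\|w\|_\eps$. Then apply Lemma~\ref{matrix} to $v$ with $F=w$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{transfer}]
Over Hilbert spaces $\|x\|_2^2\le\|x\|_\pi\|x\|_\eps$. Since the order can be raised by inserting factors $\cz$, this proves the lower bound.

For the upper bound, insert factors $\cz$ so that $x$ has order $2^L$. For $0\le l\le L$, divide the factors into $2^l$ consecutive blocks of equal length, and equip each block with its projective norm. Let $\|x\|_{(l)}$ be the injective norm of the resulting tensor of order $2^l$. Then $\|x\|_{(0)}=\|x\|_\pi$ and $\|x\|_{(L)}=\|x\|_\eps$.

For $l<L$, a block at level $l$ is the projective tensor product of two blocks at level $l+1$. Its dual unit ball therefore consists of the bilinear forms of norm at most one on these two blocks. Since $2^l\le d$, Lemma~\ref{split} and Proposition~\ref{allspaces} yield
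\[
\|x\|_{(l)}\le r(rA^2)^{2l}\|x\|_{(l+1)}\le(rA^2)^{2l+1}\|x\|_{(l+1)} .
\]
The assertion follows from $\sum_{l=0}^{L-1}(2l+1)=L^2$.
\end{proof}

\section{Hilbertian factors}
\label{sec:hilbert}

In view of Theorem~\ref{transfer}, Theorem~\ref{main} follows from the next estimate.

\begin{prop}\label{hilbert}
For $r\ge2$ and all $d$ we have $A(r,d)\le\exp(C\ln^2r)$.
\end{prop}

The proof uses ideas from quantum information. We measure a random half of the factors and show that the other half is then nearly elementary. Removing correlations by conditioning on measurements follows Brand\~ao and Harrow \cite{BH}. The conclusion has the form of Renner's exponential de Finetti theorem \cite{Renner}, with the rank assumption in place of permutation symmetry. The potential $\Theta$ below is an entanglement monotone in the sense of \cite{Vidal}, and the filters in Lemma~\ref{measure} are of the kind used in \cite{BBPS}. We prove everything that we need from this circle of ideas.

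\subsection{Measuring one factor}

The first lemma is the point where complex scalars give a gain. Let $\mathcal U\subset\cz^2$ consist of the six vectors $(1,0)$, $(0,1)$ and $(1,\omega)/\sqrt2$ with $\omega^4=1$. Note that $\sum_{u\in\mathcal U}uu^*=3\,\Id$. Put $\gamma=1-1/5400$.

\begin{lemma}\label{qubit}
Let $M_0,M_1$ be matrices of the same size, and let $M(u)=u_0M_0+u_1M_1$. Put $P=(M_0^*M_0+M_1^*M_1)^{1/2}$ and $R=(M_0M_0^*+M_1M_1^*)^{1/2}$. Then
\[
\frac{\sqrt2}{6}\sum_{u\in\mathcal U}\|M(u)\|_{S_1}\le\gamma\,\frac{\tr P+\tr R}{2}.
\]
\end{lemma}

\begin{proof}
By padding with zeros, continuity and scaling, we may assume that the matrices are square, that $P$ and $R$ are invertible, and that $\tr P+\tr R=2$. Denote the left-hand side by $\ell$. Write $M(u)=U_u|M(u)|$ with $U_u$ unitary, and put
\[
Y_u=\sqrt2\,M(u)P^{-1/2},\qquad Y_u'=\sqrt2\,R^{-1/2}M(u).
\]
The averages over $\mathcal U$ of $Y_u^*Y_u$ and $Y_u'(Y_u')^*$ are $P$ and $R$. Expanding the squares, we obtain
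\[
\sum_{u\in\mathcal U}\Big(\|Y_u-U_uP^{1/2}\|_{S_2}^2+\|Y_u'-R^{1/2}U_u\|_{S_2}^2\Big)=24(1-\ell).
\]
Call this sum $\tau^2$, with $\tau\ge0$. We have to show that $\tau\ge1/15$, and we may assume that $\tau\le1$. The indices $0$ and $1$ will stand for $u=(1,0)$ and $u=(0,1)$.

By H\"older's inequality, $\sqrt2M(u)$ is within $\tau\sqrt{\tr P}$ of $U_uP$ and within $\tau\sqrt{\tr R}$ of $RU_u$ in the trace norm. Thus $P_u=U_uPU_u^*$ satisfies $\|P_u-R\|_{S_1}\le2\tau$. It follows that $\tr P\ge1-\tau$ and $\|P_0-P_1\|_{S_1}\le4\tau$. The Powers--St{\o}rmer inequality $\|P_0^{1/2}-P_1^{1/2}\|_{S_2}^2\le\|P_0-P_1\|_{S_1}$ \cite{PSt} then gives
\begin{equation}\label{lower}
\|P^{1/2}U_0^*U_1P^{1/2}\|_{S_1}\ge\tr(P_0^{1/2}P_1^{1/2})\ge\tr P-2\tau\ge1-3\tau .
\end{equation}

On the other hand, for all $u,u'\in\mathcal U$,
\[
\|Y_u^*Y_{u'}-P^{1/2}U_u^*U_{u'}P^{1/2}\|_{S_1}\le2\sqrt2\,\tau+\tau^2\le4\tau .
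\]
Since $Y_u$ is linear in $u$, polarization with $u(\omega)=(1,\omega)/\sqrt2$ shows that
\[
Y_0^*Y_1=\frac12\sum_{\omega^4=1}\bar\omega\,\big(Y_{u(\omega)}^*Y_{u(\omega)}-P\big).
\]
Hence $\|Y_0^*Y_1\|_{S_1}\le8\tau$, and the left-hand side of \eqref{lower} is at most $12\tau$. Therefore $\tau\ge1/15$.
\end{proof}

Let $x\in H_S=\bigotimes_{i\in S}H_i$. For $I\subset S$ let $\|x\|_I$ be the trace norm of the flattening along $I$. Define
\[
\Theta(x)=\|x\|_2\cdot2^{-|S|}\sum_{I\subset S}\|x\|_I .
\]
This quantity does not change when a one-dimensional factor is deleted. We always have $\Theta(x)\ge\|x\|_2^2$, and $\Theta(x)\le\sqrt r\|x\|_2^2$ if $x$ has cut rank at most $r$.

Let $(T_a)$ be operators from one factor $H_i$ into Hilbert spaces, with $\sum_aT_a^*T_a=\Id$. Then
\begin{equation}\label{monotone}
\sum_a\Theta(T_ax)\le\Theta(x).
\end{equation}
Indeed, fix $I$, and assume $i\in I$ after passing to the complement if necessary. A singular value decomposition $x=\sum_j\lambda_jh_j\ten h_j'$ along $I$ gives $\|T_ax\|_I\le\sum_j\lambda_j\|T_ah_j\|_2$. By Minkowski's inequality, $\sum_a\|T_ax\|_I^2\le\|x\|_I^2$. The Cauchy--Schwarz inequality now yields $\sum_a\|T_ax\|_2\|T_ax\|_I\le\|x\|_2\|x\|_I$, and we average over $I$.

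\begin{lemma}\label{measure}
Let $x\in H_S$ and $i\in S$. There exist a unit vector $\phi\in H_i$, finitely many functionals $w_y$ on $H_i$ with $\sum_yw_y^*w_y=\Id$, and marks $b(y)\in\{0,1\}$ such that
\begin{align}
\sum_y\gamma^{-b(y)}\Theta(w_yx)&\le\Theta(x),\label{gain}\\
\sum_y\gamma^{b(y)}w_y^*w_y&\le\Id-\frac{1-\gamma}{2}(\Id-\phi\phi^*).\label{dominate}
\end{align}
\end{lemma}

\begin{proof}
Write $x=\sum_{a=1}^ne_a\ten x_a$, where $(e_a)$ is an orthonormal basis of $H_i$ and the $x_a$ are orthogonal with norms $\lambda_1\ge\dots\ge\lambda_n$. Put $\phi=e_1$. For $2\le a\le n$ define $T_a:H_i\to\cz^2$ by
\[
T_ah=\frac1{\sqrt2}\Big(\frac{\lambda_a}{\lambda_{a-1}}\,e_{a-1}^*h,\ e_a^*h\Big),
\]
where $0/0=0$. The operator $D=\sum_aT_a^*T_a$ is diagonal and satisfies $\frac12(\Id-\phi\phi^*)\le D\le\Id$.

We give the mark $0$ to the functionals $(1-D_{aa})^{1/2}e_a^*$ for $1\le a\le n$. We give the mark $1$ to the functionals $3^{-1/2}u^\top T_a$ for $u\in\mathcal U$ and $2\le a\le n$. The two families contribute $\Id-D$ and $D$ to $\sum_yw_y^*w_y$. Hence this sum is the identity and \eqref{dominate} holds.

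The two slices of $T_ax$ are orthogonal and have the same norm. Thus $\|u^\top T_ax\|_2=\|T_ax\|_2/\sqrt2$ for all $u\in\mathcal U$. Flatten the two slices along a set $I\subset S\setminus\{i\}$ and apply Lemma~\ref{qubit}. The numbers $\tr P$ and $\tr R$ are then $\|T_ax\|_{I\cup\{i\}}$ and $\|T_ax\|_I$. Averaging over $I$ gives
\[
\sum_{u\in\mathcal U}\Theta(3^{-1/2}u^\top T_ax)\le\gamma\,\Theta(T_ax).
\]
Now \eqref{gain} follows from \eqref{monotone}, applied to the operators $T_a$ together with the functionals of mark $0$.
\end{proof}

\subsection{Measuring a random set of factors}

For a family $\phi=(\phi_i)_{i\in J}$ of unit vectors, let
\[
\NN_\phi=\sum_{i\in J}(\Id-\phi_i\phi_i^*).
\]
This operator on $H_J$ counts the {\em defects}, that is, the factors orthogonal to $\phi_i$. Define $\kappa>1$ by $\kappa^2=1+(1-\gamma)/2$.

\begin{lemma}\label{definetti}
Let $x\in H_1\ten\cdots\ten H_d$ have cut rank at most $r$ and $\|x\|_2=1$. For every $J\subset[d]$ there are finitely many functionals $w_y$ on $H_{J^c}$ with $\sum_yw_y^*w_y=\Id$, and families $\phi(y)$ of unit vectors indexed by $J$, with the following property. If
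\[
W(J)=\sum_y\big\|\kappa^{\NN_{\phi(y)}/2}\,w_yx\big\|_2^2
\]
and $J$ is a uniformly random subset of $[d]$, then $\ez W(J)\le r^{1/4}$.
\end{lemma}

\begin{proof}
We visit the factors in the order $1,\dots,d$ and maintain a finite list of branches $y$. After step $i$, a branch carries a functional $w_y$ on $H_{[i]\setminus J}$, a family $\phi(y)$ indexed by $J\cap[i]$, and a counter $b(y)$. We write $x_y=w_yx$. Initially there is one branch, with $x_y=x$ and $b(y)=0$.

At step $i$, apply Lemma~\ref{measure} to each $x_y$ and the factor $i$. The choices in that lemma are made before we look at whether $i\in J$, so they depend only on $J\cap[i-1]$ and $y$. If $i\in J$, append the vector $\phi$ to $\phi(y)$. If $i\notin J$, replace $y$ by one branch for each functional in the lemma. In the new branch, $w_y$ is tensored with that functional, and its mark is added to the counter. The identity $\sum_yw_y^*w_y=\Id$ is preserved at each step.

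By \eqref{gain}, the final list satisfies
\begin{equation}\label{marks}
\sum_y\gamma^{-b(y)}\|x_y\|_2^2\le\sum_y\gamma^{-b(y)}\Theta(x_y)\le\Theta(x)\le\sqrt r
\end{equation}
for every $J$.

Next let $Z_i$ be the value of $\sum_y\gamma^{b(y)}\|\kappa^{\NN_{\phi(y)}}x_y\|_2^2$ after step $i$. Fix $J\cap[i-1]$ and a branch $y$ before step $i$. Put $z=\kappa^{\NN_{\phi(y)}}x_y$, and let $Q=\Id-\phi\phi^*$ act on the factor $i$. Operators on this factor commute with $\NN_{\phi(y)}$. If $i\in J$, the branch contributes
\[
\gamma^{b(y)}\Big(\|z\|_2^2+\frac{1-\gamma}{2}\|Qz\|_2^2\Big)
\]
to $Z_i$. If $i\notin J$, then by \eqref{dominate} its descendants contribute at most
\[
\gamma^{b(y)}\Big(\|z\|_2^2-\frac{1-\gamma}{2}\|Qz\|_2^2\Big).
\]
The two cases have the same conditional probability. Therefore $\ez Z_d\le Z_0=1$.

Finally, the Cauchy--Schwarz inequality and \eqref{marks} give
\[
W(J)\le\sum_y\|x_y\|_2\,\|\kappa^{\NN_{\phi(y)}}x_y\|_2\le r^{1/4}Z_d^{1/2}.
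\]
Taking expectations completes the proof.
\end{proof}

\subsection{Tensors with few defects}

The next lemma uses the random coloring of Alon, Yuster and Zwick \cite{AYZ}.

\begin{lemma}\label{defects}
Let $z\in H_J$ have cut rank at most $r$, and let $z^{(t)}$ be its component in the eigenspace $\NN_\phi=t$. Then $\|z^{(t)}\|_\pi\le(5\sqrt r)^t\|z\|_2$.
\end{lemma}

\begin{proof}
The case $t=0$ is clear. Let $t\ge1$, and color the elements of $J$ independently and uniformly with $t$ colors. For a color $c$, let $E_c$ be the subspace with exactly one defect in the tensor product of the factors of that color. If the color is not used, then $E_c=0$. Let $\Pi$ be the orthogonal projection onto $E_1\ten\cdots\ten E_t$. A fixed set of $t$ defects receives distinct colors with probability $t!/t^t\ge e^{-t}$. Hence $\ez\,\Pi z=(t!/t^t)\,z^{(t)}$.

As a tensor of order $t$, the vector $\Pi z$ has cut rank at most $r$. Expand it in orthonormal bases of its supports on the $t$ factors. There are at most $r^t$ coefficients, so their moduli sum to at most $r^{t/2}\|z\|_2$.

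A unit vector $h\in E_c$ has components $h_i\perp\phi_i$ with $\sum_i\|h_i\|_2^2=1$, where $i$ runs over the color class. It can be written as
\[
h=\frac1{2\pi}\int_0^{2\pi}e^{-\mathfrak i\theta}\bigotimes_i(\phi_i+e^{\mathfrak i\theta}h_i)\,d\theta .
\]
Thus $\|h\|_\pi\le\prod_i(1+\|h_i\|_2^2)^{1/2}\le\sqrt e$. It follows that $\|\Pi z\|_\pi\le(er)^{t/2}\|z\|_2$, where the projective norm refers to the original factors. Since $e^{3/2}\le5$, the assertion follows.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{hilbert}]
Let $x$ have cut rank at most $r$ and $\|x\|_2=1$. If $J$ is uniformly distributed, then so is $J^c$. By Lemma~\ref{definetti} we can therefore fix $J$ with $W(J)+W(J^c)\le2r^{1/4}$. Let $\lambda\ge r^{-1/2}$ be the largest singular value of the flattening along $J$. Let $h\in H_J$ and $h'\in H_{J^c}$ be corresponding unit singular vectors.

The relation $\sum_yw_y^*w_y=\Id$ gives $(h')^*=\sum_yc_yw_y$ with $c_y=\overline{w_y(h')}$ and $\sum_y|c_y|^2=1$. With $x_y=w_yx$ we thus have
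\[
h=\lambda^{-1}\sum_yc_yx_y,\qquad\sum_y\|x_y\|_2^2=1 .
\]
Let $t_0$ be the smallest integer with $\kappa^{t_0}\ge50r^{5/4}$, so that $t_0\le C\ln r$. Define $\tilde h$ by replacing each $x_y$ in the first sum by its component with $\NN_{\phi(y)}\le t_0$. The Cauchy--Schwarz inequality gives
\[
\|h-\tilde h\|_2\le\sqrt r\,\big(\kappa^{-t_0}W(J)\big)^{1/2}\le\frac15 .
\]
Each $x_y$ has cut rank at most $r$, so Lemma~\ref{defects} gives
\[
\|\tilde h\|_\pi\le\sqrt r\,(t_0+1)(5\sqrt r)^{t_0}\le\sqrt r\,(10\sqrt r)^{t_0}.
\]
Using $W(J^c)$, we obtain an approximation $\tilde h'$ of $h'$ with the same two bounds. The flattening has operator norm $\lambda$, and hence
\[
\frac\lambda2\le\lambda\Big(1-\frac25-\frac1{25}\Big)\le|(\tilde h\ten\tilde h')^*x|\le\|\tilde h\|_\pi\|\tilde h'\|_\pi\|x\|_\eps .
\]
We conclude that $A(r,d)\le2r^{3/2}(100r)^{t_0}\le\exp(C\ln^2r)$.
\end{proof}

Together with Theorem~\ref{transfer}, this proves Theorem~\ref{main}.

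\section{Limits of the estimate}
\label{sec:limits}

We test the form and the hypotheses of Theorem~\ref{main} on three well-known tensors. The second is one of the orthogonal tensors in \cite{LNSU}, and it also underlies Mermin's inequality \cite{Mermin}.

\begin{prop}\label{limits}
\begin{enumerate}
\item[i)] We have $\Gamma(2^d,d)\ge d!$. In particular, $\Gamma(r,d)$ is not bounded by a polynomial in $r$ and $d$.
\item[ii)] There is $x\in(\rz^2)^{\ten d}$ of cut rank at most two and real tensor rank at most $d$ whose ratio $\|x\|_\pi/\|x\|_\eps$ is at least $2^{d-1}$ over the real space $\ell_2^2$, and at least $2^{d/2-1}$ over the real space $\ell_\infty^2$.
\item[iii)] For even $d$ there is a tensor over complex Hilbert spaces with $\|x\|_\pi/\|x\|_\eps\ge2^{d/2}$ whose flattenings along all singletons and all initial segments have rank at most two.
\end{enumerate}
\end{prop}

\begin{proof}
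Over Hilbert spaces we use $\|x\|_\pi\ge\|x\|_2^2/\|x\|_\eps$.

i) Let $x\in(\ell_2^d)^{\ten d}$ be the coefficient tensor of the determinant. Its support on $I$ consists of antisymmetric tensors, so it has dimension at most $\binom d{|I|}\le2^d$. We have $\|x\|_2^2=d!$, and Hadamard's inequality gives $\|x\|_\eps=1$.

ii) Let $z=e_1+\mathfrak ie_2$ and $x=\mathrm{Re}(z^{\ten d})$. The formula for the real part of a product shows that the cut rank is at most two. Put $a(\theta)=(\cos\theta,\sin\theta)=\frac12(e^{-\mathfrak i\theta}z+e^{\mathfrak i\theta}\bar z)$. Expanding the tensor powers gives
\[
x=\frac{2^{d-1}}d\sum_{j=0}^{d-1}(-1)^ja(\pi j/d)^{\ten d},
\]
so the real tensor rank is at most $d$. The tensor $x$ has $2^{d-1}$ entries equal to $\pm1$, and its other entries vanish. Its pairing with $a(\theta_1)\ten\cdots\ten a(\theta_d)$ is $\cos(\theta_1+\dots+\theta_d)$. This gives the claim for $\ell_2^2$. Its pairing with a tensor product of sign vectors has modulus at most $2^{d/2}$. Over $\ell_\infty^2$, pairing $x$ with itself therefore gives $\|x\|_\pi\ge2^{d/2-1}$, whereas $\|x\|_\eps=1$.

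iii) Take $x=(e_1\ten e_1+e_2\ten e_2)^{\ten d/2}$. Then $\|x\|_\eps=1$ and $\|x\|_2^2=2^{d/2}$.
\end{proof}

Thus complex scalars are necessary, and the cut rank cannot be replaced by the Tucker rank or the tensor train rank.

\begin{rem}{\rm
We do not determine the exact growth of $\Gamma(r,d)$. The lower bound in Proposition~\ref{limits}~i) has logarithm of order $\ln r\ln\ln r$, at $d=\log_2r$. We do not know whether $\Gamma(r,d)$ stays bounded as $d\to\infty$ for fixed $r$. We also do not know whether a polynomial bound holds when the cut rank is replaced by the tensor rank.}
\end{rem}

\section{RIP and recovery via group action}
\label{sec:rip}

We now return to the setting of Theorem~\ref{rip}. We use the following case of the main result of Junge and Lee \cite[Theorem~2.1, Remark~2.2 and Corollary~3.3]{JL}.

\begin{theorem}[\cite{JL}]\label{polytope}
Let $\widetilde K\subset H$ be the absolutely convex hull of $M$ points. Let $v_1,\dots,v_m$ be independent random functionals such that $\ez|v_j(x)|^2=\|x\|_H^2$ for all $x$ and $|v_j|\le\mu$ on $\widetilde K$. Let $0<\delta,\zeta<1$ and
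\[
m\ge C\delta^{-2}s\mu^2\max\big((1+\ln M)(1+\ln m)^3,\ \ln(\zeta^{-1})\big).
\]
Then, with probability at least $1-\zeta$, every $(\widetilde K,s)$-sparse vector $x$ satisfies $\big|\frac1m\sum_j|v_j(x)|^2-\|x\|_H^2\big|\le\delta\|x\|_H^2$.
\end{theorem}

\begin{proof}[Proof of Theorem~\ref{rip}]
Write $\Gamma=\Gamma(r,d)$, and let $K$ be given by \eqref{K}. The Haar average of $\sigma(g)^*T\sigma(g)$ equals $N^{-1}\tr(T)\Id$ when $T$ is a tensor product of operators, and hence for all $T$. Taking $T=\eta\eta^*$ gives $\ez|v_j(x)|^2=\|x\|_H^2$. Since $K$ is invariant under $\sigma$, we also have $|v_j|\le\mu$ on $K$.

We approximate $K$ by a polytope as in \cite[Lemma~6.1]{JL}. Let $\Delta_i\subset K_i$ be a $\frac1{2d}$-net in the norm of $X_i$, with $|\Delta_i|\le(1+4d)^{2n}$. Then $(1-\frac1{2d})K_i\subset\absc\Delta_i$. Let $\widetilde K$ be the absolutely convex hull of the tensors $a_1\ten\cdots\ten a_d$ with $a_i\in\Delta_i$. We have $\widetilde K\subset K\subset2\widetilde K$, and the number $M$ of these tensors satisfies $\ln M\le2nd\ln(1+4d)$.

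Apply Theorem~\ref{polytope} with sparsity level $16s\Gamma^2$. With probability at least $1-\zeta$, the RIP holds on all $(K,4s\Gamma^2)$-sparse vectors. Since $\|x\|_\pi\le\Gamma\|x\|_\eps$, this proves i).

For ii), let $z=\hat x-x$. Then $v_j(z)=0$ for all $j$. If $z\ne0$, it cannot be $(K,4s\Gamma^2)$-sparse, because $\delta<1$. Therefore
\[
2\Gamma\sqrt s\,\|z\|_H\le\|z\|_\pi\le2\|x\|_\pi\le2\Gamma\|x\|_\eps .\qedhere
\]
\end{proof}

\begin{exam}[Tensor completion]{\rm
Let $H_i$ be the $L_2$ space of the uniform probability on $\mathbb Z_n$, and let $K_i$ be the unit ball of the complex space $\ell_\infty^n$. Let $G_i=\mathbb Z_n^2$ act by shifts and modulations, and let $\eta$ be $N$ times the indicator of one entry. Then $\mu=1$, and $v_j(x)$ is a uniformly random entry of $x$ multiplied by a known phase.

Apply Theorem~\ref{rip} with $\delta=1/2$ and $s=1/\tau$. Suppose that
\[
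m\ge\tau^{-1}\exp(C\ln^2r\,\ln^2d)\,\max\big(nd\,(1+\ln m)^3,\ \ln(\zeta^{-1})\big).
\]
Then, with probability at least $1-\zeta$, minimizing the projective norm recovers every array of cut rank at most $r$ with mean square error at most $\tau\max|x|^2$. If $x$ is real, then $\mathrm{Re}\,\hat x$ satisfies the same bound.}
\end{exam}

Let us compare this with the convex program in \cite{GPY}, whose atoms are tensor products of sign vectors. Both guarantees are essentially linear in $nd$ apart from a prefactor that depends on $r$ and $d$. In \cite{GPY} this prefactor is $r^{O(d)}$, and Proposition~\ref{limits}~ii) shows that the atomic norm for sign vectors can indeed be exponentially large. With unimodular atoms the prefactor becomes quasi-polynomial, even for real data. The gain is in the number of measurements only, since computing projective tensor norms is NP-hard in general \cite{FL}.

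\begin{thebibliography}{99}

\bibitem{AYZ} N.~Alon, R.~Yuster and U.~Zwick, Color-coding, {\em J. ACM} 42 (1995).

\bibitem{AM} G.~Aubrun and A.~M\"uller-Hermes, Asymptotic tensor powers of Banach spaces, arXiv:2110.12828.

\bibitem{BBPS} C.~H.~Bennett, H.~J.~Bernstein, S.~Popescu and B.~Schumacher, Concentrating partial entanglement by local operations, {\em Phys. Rev. A} 53 (1996).

\bibitem{BH} F.~G.~S.~L.~Brand\~ao and A.~W.~Harrow, Product-state approximations to quantum states, {\em Comm. Math. Phys.} 342 (2016).

\bibitem{CS} E.~Christensen and A.~M.~Sinclair, Representations of completely bounded multilinear operators, {\em J. Funct. Anal.} 72 (1987).

\bibitem{EU} H.~Eisenmann and A.~Uschmajew, Maximum relative distance between real rank-two and rank-one tensors, arXiv:2111.12611.

\bibitem{FSS} M.~A.~Forbes, R.~Saptharishi and A.~Shpilka, Hitting sets for multilinear read-once algebraic branching programs, in any order, {\em Proc. STOC} (2014).

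\bibitem{FL} S.~Friedland and L.-H.~Lim, Nuclear norm of higher-order tensors, arXiv:1410.6072.

\bibitem{GPY} N.~Ghadermarzy, Y.~Plan and \"O.~Yilmaz, Near-optimal sample complexity for convex tensor completion, {\em Inf. Inference} 8 (2019).

\bibitem{HRS} M.~Hartz, S.~Richter and O.~M.~Shalit, von Neumann's inequality for row contractive matrix tuples, arXiv:2109.08550.

\bibitem{JL} M.~Junge and K.~Lee, Generalized notions of sparsity and restricted isometry property. Part I: A unified framework, arXiv:1706.09410.

\bibitem{KT} K.~Kozhasov and J.~Tonelli-Cueto, Probabilistic bounds on best rank-one approximation ratio, arXiv:2201.02191.

\bibitem{LNSU} Z.~Li, Y.~Nakatsukasa, T.~Soma and A.~Uschmajew, On orthogonal tensors and best rank-one approximation ratio, arXiv:1707.02569.

\bibitem{Mermin} N.~D.~Mermin, Extreme quantum entanglement in a superposition of macroscopically distinct states, {\em Phys. Rev. Lett.} 65 (1990).

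\bibitem{PS} V.~I.~Paulsen and R.~R.~Smith, Multilinear maps and tensor norms on operator systems, {\em J. Funct. Anal.} 73 (1987).

\bibitem{Pisier} G.~Pisier, {\em Introduction to Operator Space Theory}, Cambridge University Press, 2003.

\bibitem{PSt} R.~T.~Powers and E.~St{\o}rmer, Free states of the canonical anticommutation relations, {\em Comm. Math. Phys.} 16 (1970).

\bibitem{Renner} R.~Renner, Symmetry of large physical systems implies independence of subsystems, {\em Nature Physics} 3 (2007).

\bibitem{RV} M.~Rudelson and R.~Vershynin, On sparse reconstruction from Fourier and Gaussian measurements, {\em Comm. Pure Appl. Math.} 61 (2008).

\bibitem{Vidal} G.~Vidal, Entanglement monotones, {\em J. Modern Opt.} 47 (2000).

\end{thebibliography}

\end{document}
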